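# Sharp uncertainty relations for decentralized learning with blind mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn by copying their neighbors trade learning speed against policy fluctuations. We determine the general form of this trade-off for agents that copy whole policies, mutate blindly, and follow an external target diffusing with coefficient $\kappa$ in a $d$-dimensional policy space. We prove a bound linking learning time and fluctuations for any number $N$ of agents and any physical interactions, network, memory and reward. After a transient, the mean square error per component is at least $(2\ln2-1)\,d\kappa/\Lambda$, where the rate $\Lambda$ is set by teaching and regret. The bound is attained as $d\to\infty$ on any finite time interval. It follows from a coding theorem for targets with independent, identically distributed components, and its constant lies below Shannon's rate–distortion value. When $(\ln N)/d\to0$, the optimal constant becomes 1. For well-mixed agents with a quadratic reward, we also find the smallest time-averaged error in every dimension, in the limit of weak selection and long times. Diffusive mutations do not reach it.

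---

Swarms of simple robots can improve their behavior without a supervisor, by passing the parameters of successful controllers to their neighbors [1, 2]. Jung, Ozawa and Bertin developed a kinetic theory of this kind of smart active matter [3]. They found that the learning time $\tau_L$ and the policy variance $\sigma^2$ obey the uncertainty relation

$$\tau_L\,\sigma^2=1/\lambda_0, \tag{1}$$

where $\lambda_0$ does not depend on the mutation strength, and they asked how general this relation is. The theory has since been extended to overlapping time scales [4] and to oscillating targets [5]. Equation (1) still rests on neglected correlations, a linearized teaching rule, diffusive mutations and Gaussian policies. It does not tell a designer what could be gained from a better reward, other mutations, another communication network or more robots.

Related questions have a long history in evolutionary theory. The lag behind a moving optimum is known for given mutation mechanisms [6, 7], and inheritance has been optimized within given families of models [8]. The idea that selection supplies information at a rate limited by its cost goes back to Kimura [9], and was made a general inequality by Hledík, Barton and Tkačik [10]. Growth rates have been related to information and to rate–distortion theory [11], and speed limits bound instantaneous change by the current variance [12]. To our knowledge, none of these works determines the smallest tracking error that copying and mutation can achieve. The natural guess is to insert Kimura's rate into Shannon's rate–distortion function. We will see that this guess is false.

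In this Letter, we determine this limit directly for the agent-based dynamics, assuming whole-policy copying, blind mutations and an external target. Our main lower bound holds for every swarm size and every policy dimension. We construct swarms that attain it for high-dimensional policies on finite time intervals. We then find the optimal constants for swarms of subexponential size, and for the weak-selection regime in which Eq. (1) was derived.

*Agent-based model* — We consider $N$ agents. Agent $i$ carries a heritable state $Z_i$, its genome. The genome determines the policy $P_i\in\mathbb R^d$ and may hold further variables, such as a mutation strength or a velocity in policy space. Here $d$ is the number of policy parameters.

Agents $i$ and $j$ meet at rate $w_{ij}=w_{ji}$, with $\sum_jw_{ij}\le\nu$. As in Refs. [3–5], agent $i$ then teaches with probability

$$p_T=\tfrac12\left[1+\tanh\alpha(R_i-R_j)\right], \tag{2}$$

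where $R_i$ is its reward. Otherwise $j$ teaches. The swarm should follow a target policy $\theta_t\in\mathbb R^d$, with $\theta_0=0$. We make three assumptions.

1. The student copies the whole genome of the teacher.
2. Mutations are *blind*. Between teaching events each genome follows a common Markov process, driven by its own noise, with no input from the target, the rewards or other agents.
3. The target is *external*. The swarm neither influences it nor sees its future.

The rates $w_{ij}$ and the rewards $R_i$ may depend in any way on the past of the swarm and of the target. This covers motion, collisions, local communication, noisy sensors and memory, with no separation of time scales.

We set the largest possible reward to zero, and define the regret $\Delta$ and the selection rate $\Lambda$ by

$$\Delta=\sup_t\,\mathbb E\max_i\frac1\nu\sum_jw_{ij}|R_j|,\qquad \Lambda=\nu\tanh(\alpha\Delta). \tag{3}$$

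If rewards are not bounded above, we put $\Lambda=\nu$. In a *well-mixed* swarm, $w_{ij}=\nu/N$, the regret is the largest value in time of the mean reward deficit. Performance is measured by $\mathcal E(t)=d^{-1}\mathbb E|P-\theta_t|^2$, where $P$ is the policy of a uniformly chosen agent.

Our optimal swarms are simple. A *one-bit swarm of rate $r$* is well mixed, and each agent has a clock and a one-bit memory that is copied with the genome. The reward is $0$ if the bit is on and $-\Delta_0$ otherwise. The constants $\alpha,\Delta_0>0$ are arbitrary, and $\nu$ is fixed by $\nu\tanh(\alpha\Delta_0)=rd$. Such a swarm has $\Lambda\le rd$.

*General uncertainty relation* — Let the components of $\theta$ be independent Brownian motions of variance $2\kappa t$. At a time $t$ with $\mathcal E(t)<\infty$, write

$$P=\int_0^tg(t-s)\,d\theta_s+\xi,\qquad \sigma^2=d^{-1}\mathbb E|\xi|^2, \tag{4}$$

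where the deterministic scalar function $g$ minimizes $\sigma^2$. Thus $g(u)$ is the fraction of a target displacement that has been learned after a time $u$, and $\sigma^2$ collects the remaining fluctuations. By orthogonality,

$$\mathcal E=\sigma^2+\kappa\tau_L,\qquad \tau_L:=2\int_0^t[1-g(u)]^2\,du. \tag{5}$$

In the steady state of the Gaussian kinetic theory [3, 5], $g(u)=1-e^{-u/\tau_L}$ and $\sigma^2$ is the policy variance. Our definitions then reduce to the quantities in Eq. (1). Set

$$\Psi(x)=\ln\frac1x-3+4\sqrt x-x\quad(0<x\le1),\qquad \Psi(x)=0\quad(x\ge1).$$

**Theorem 1.** *Let the target be Brownian, and let $r>0$.*

*(a) For all $N$ and $d$, every swarm with $\Lambda\le rd$ satisfies*

$$2\kappa\int_0^ug^2\le\sigma^2\,(e^{2ru}-1)\qquad(0\le u\le t). \tag{6}$$

*With $x=r\sigma^2/\kappa$, it also satisfies*

$$r\,\tau_L\ge\Psi(x)\qquad\text{if } x\ge e^{-2rt}, \tag{7}$$

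$$\mathcal E(t)\ge(2\ln2-1)\,\frac\kappa r\qquad\text{if } rt\ge\ln2. \tag{8}$$

*(b) Fix $x,T,\delta>0$. For all large $d$ there is a finite one-bit swarm of rate $r$ with $\sigma^2\le\kappa x/r+\delta$ and $\tau_L\le\Psi(x)/r+\delta$ at all times $t\le T$. Its agents measure only their own distance to the target. Taking $x=1/4$ shows that the constant in Eq. (8) is optimal.*

Like the thermodynamic uncertainty relation [13], Eq. (8) bounds precision by a cost, whatever the microscopic details. Since $\Lambda\le\nu\alpha\Delta$, it implies $\mathcal E\Delta\ge(2\ln2-1)\,d\kappa/(\nu\alpha)$.

The hyperbola in Eq. (1) is not general. At fixed $\Lambda/d$ and large $d$, the shortest learning time grows only as $\ln(1/\sigma^2)$ when fluctuations are suppressed.

The constant in Eq. (8) is also unexpected. The genome of a random agent holds at most $\Lambda t$ nats of information about the target (Lemma 1 below). A message of $\Lambda$ nats per unit time cannot describe a Brownian path with long-run error below $(4/\pi^2)\,d\kappa/\Lambda$, even if the sender knows the future [14]. Yet

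$$2\ln2-1\simeq0.386<0.405\simeq4/\pi^2.$$

There is no contradiction, because the majorities at different times need not belong to the same line of descent. The optimal swarm works as a relay. It holds many rare cohorts, each selected to be accurate at one future time. Each cohort takes over at its appointed time and is then replaced.

*General targets* — Let the components of $\theta$ be independent copies of a real process $\vartheta$. We assume that $\vartheta_0=0$, that $\vartheta$ is square integrable and mean-square continuous, and that its paths are right-continuous with left limits.

Call a real random variable $X$, defined jointly with $\vartheta$, *admissible* at time $t$ and rate $r$ if

$$I\big(X;\vartheta\,\big|\,\vartheta_{[0,s]}\big)\le r\,(t-s)\qquad\text{for all }0\le s\le t, \tag{9}$$

where $I$ is mutual information in nats. Let $\mathcal D_t(r)$ be the infimum of $\mathbb E(X-\vartheta_t)^2$ over admissible $X$.

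**Theorem 2.** *(a) For all $N$, $d$ and $t$, every swarm with $\Lambda\le rd$ has $\mathcal E(t)\ge\mathcal D_t(r)$.*

*(b) Fix $r,T,\delta>0$. For all large $d$ there is a finite one-bit swarm of rate $r$ such that*

$$\mathcal E(t)\le\delta+\sup_{(t-\delta)_+\le s\le t}\mathcal D_s(r)\qquad\text{for all }t\le T.$$

*Here the bit of an agent is computed from its genome and the past of the target.*

At large $d$, and up to an arbitrarily short delay, the optimization over all rewards, mutations and interactions thus reduces to a problem for one real random variable. Shannon's single information constraint is replaced by one constraint for each time window ending at the present.

*Role of the number of agents* — The relay requires very rare cohorts. A smaller swarm cannot hold them, and obeys a stronger bound.

**Theorem 3.** *Let the target be Brownian, and let $r,n>0$.*

*(a) If $\Lambda\le rd$, $N\le e^{nd}$ and $rt\ge n^{1/3}$, then*

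$$\mathcal E(t)\ge(1-6n^{1/3})\,(1-e^{-2rt})\,\frac\kappa r. \tag{10}$$

*(b) Fix $T,\delta>0$. For all large $d$, a one-bit swarm of rate $r$ with $N=\lfloor e^{nd}\rfloor$ agents achieves $\mathcal E\le\kappa/r+\delta$ on $[0,T]$. Its mutations are Gaussian kicks with diffusion coefficient $\kappa$. Its bit records whether the distance to the target was below a fixed threshold at the last kick.*

As $(\ln N)/d\to0$, the optimal constant is therefore 1, which is the value for causal coding of a Brownian path [15]. In this regime ordinary diffusive mutations are optimal, when combined with a threshold reward. Any fixed relative improvement requires exponentially many agents in $d$, and the total gain is at most a factor $1/(2\ln2-1)\simeq2.6$.

*Quadratic reward and active mutations* — We now return to the setting of Eq. (1): a well-mixed swarm with $R_i=-c|P_i-\theta_t|^2$ and $\lambda_0=2\nu\alpha c$. The natural time unit is $t_0=(\kappa\lambda_0/2)^{-1/2}$. Selection is weak when $\omega=1/(\nu t_0)$ is small. Let $\bar{\mathcal E}$ be the average of $\mathcal E$ over $[0,Tt_0]$.

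**Theorem 4.** *Consider this swarm with a Brownian target, and fix $d\ge1$ and $\delta>0$.*

*(a) There are $T_0,\omega_0>0$ such that, for $T\ge T_0$ and $\omega\le\omega_0$, every $N$ and every blind mutation process give*

$$\bar{\mathcal E}\ge\Big(\frac4\pi-\delta\Big)\sqrt{2\kappa/\lambda_0}. \tag{11}$$

*(b) If $T$ is taken large, then $\omega$ small, and then $N$ large, some blind mutation process and initial distribution achieve $\bar{\mathcal E}\le(4/\pi+\delta)\sqrt{2\kappa/\lambda_0}$.*

Diffusive mutations of optimal strength give the constant $\sqrt2$ instead of $4/\pi$, by Eqs. (1) and (5).

Part (a) also holds in the linearized kinetic theory. Suppose that $\sigma^2$ and $\tau_L$ there have steady values independent of $\kappa$, as they do for its stationary Gaussian solutions. Choosing $\kappa=\sigma^2/\tau_L$ then gives

$$\lambda_0\,\tau_L\,\sigma^2\ge8/\pi^2\simeq0.811. \tag{12}$$

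One comes close to this value by making the mutations active. Let each policy move with a heritable Ornstein–Uhlenbeck velocity of persistence time $1/\gamma$. With $k=\lambda_0\sigma^2$, the linearized theory yields

$$\lambda_0\,\tau_L\,\sigma^2=1-\frac{k\gamma}{(k+\gamma)(k+2\gamma)}. \tag{13}$$

Any finite persistence beats Eq. (1). At $k=\sqrt2\,\gamma$ the product is $2\sqrt2-2\simeq0.828$.

The table compares the optimal values of $\Lambda\mathcal E/(d\kappa)$. In the first two rows the error and the regret are averaged over time, and $\Lambda\simeq\nu\alpha\Delta$.

| Reward | Mutations | Regime | $\Lambda\mathcal E/(d\kappa)$ |
|---|---|---|---|
| quadratic | diffusive | kinetic theory [3] | $2$ |
| quadratic | optimal | weak selection, any $d$ | $16/\pi^2$ |
| optimal | optimal | $d\to\infty$, $\ln N\ll d$ | $1$ |
| optimal | optimal | $d\to\infty$, $N$ unrestricted | $2\ln2-1$ |

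*Conclusion and outlook* — Learning by whole-policy copying and blind mutation obeys an uncertainty relation that needs no closure approximation. No choice of reward, network or physical interactions evades it.

Sharpness is proved on finite time intervals and, for unrestricted rewards, only as $d\to\infty$. The relay is an existence proof and is too large to be a practical design. The best constant at small $d$ for unrestricted rewards remains open, as does the crossover from $1$ to $2\ln2-1$ with growing $(\ln N)/d$. Recombination of policies and reward-dependent mutations lie outside our assumptions, and are natural candidates for passing these limits.

## References

[1] R. A. Watson, S. G. Ficici and J. B. Pollack, Robot. Auton. Syst. **39**, 1 (2002).

[2] M. Y. Ben Zion, J. Fersula, N. Bredeche and O. Dauchot, Sci. Robot. **8**, eabo6140 (2023).

[3] G. Jung, M. Ozawa and E. Bertin, Phys. Rev. Lett. **134**, 248302 (2025); arXiv:2501.03948.

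[4] G. Jung, J. Asnacios, M. Ozawa, O. Dauchot and E. Bertin, arXiv:2607.02171.

[5] G. Jung and E. Bertin, arXiv:2609.15839.

[6] R. Bürger and M. Lynch, Evolution **49**, 151 (1995); L. Roques, F. Patout, O. Bonnefon and G. Martin, arXiv:2002.09542.

[7] S. Pathiraja and P. Wacker, arXiv:2412.08178.

[8] H. H. Mattingly, arXiv:2611.38862.

[9] M. Kimura, Genet. Res. **2**, 127 (1961); see also R. P. Worden, J. Theor. Biol. **176**, 137 (1995).

[10] M. Hledík, N. Barton and G. Tkačik, PNAS **119**, e2123152119 (2022).

[11] O. Rivoire and S. Leibler, J. Stat. Phys. **142**, 1124 (2011); T. J. Kobayashi and Y. Sughiyama, Phys. Rev. Lett. **115**, 238102 (2015); A. S. Moffett and A. W. Eckford, Phys. Rev. E **105**, 014403 (2022).

[12] K. Adachi, R. Iritani and R. Hamazaki, Commun. Phys. **5**, 129 (2022).

[13] A. C. Barato and U. Seifert, Phys. Rev. Lett. **114**, 158101 (2015).

[14] T. Berger, IEEE Trans. Inf. Theory **16**, 134 (1970).

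[15] A. K. Gorbunov and M. S. Pinsker, Probl. Inf. Transm. **10**, 93 (1974); S. Tatikonda, A. Sahai and S. Mitter, IEEE Trans. Autom. Control **49**, 1549 (2004).

[16] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning* (Cambridge University Press, 2025).

[17] T. G. Kurtz, J. Appl. Probab. **7**, 49 (1970).

[18] W. Beckner, Ann. Math. **102**, 159 (1975); H. J. Brascamp and E. H. Lieb, Adv. Math. **20**, 151 (1976).

[19] E. H. Lieb, Commun. Math. Phys. **62**, 35 (1978).

## End Matter

We prove here the general lower bounds. The constructions, and Theorems 3 and 4, are treated in the Supplemental Material. We use standard properties of mutual information [16], including the Donsker–Varadhan formula

$$\mathrm{KL}(p\|q)=\sup_{f\text{ bounded}}\big[\mathbb E_pf-\ln\mathbb E_qe^f\big].$$

*Precise assumptions* — We let each genome record its own past along its line of teachers, which does not change the dynamics. For each target path $\theta$ the swarm has a law $\mathbb P_\theta$, whose restriction to $[0,s]$ depends only on $\theta_{[0,s]}$. Teaching events occur one at a time, with the predictable rates given above.

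Blindness means that mutations have transition kernels $K_{u,t}$ independent of $\theta$, with the following property. For bounded measurable $F$, the process $u\mapsto K_{u,t}F(Z_i(u))$, with its jumps at teaching events removed, is a $\mathbb P_\theta$-martingale in the filtration of the whole swarm.

*Information carried by a line of teachers* — Define

$$s_i=\sum_jw_{ij}\tanh\alpha(R_i-R_j),\qquad L_u=\max_is_i(u).$$

We have $L_u\ge0$, because the $s_i$ sum to zero. Since $R_i\le0$ and $\tanh$ is concave on $[0,\infty)$, Jensen's inequality gives $\mathbb EL_u\le\Lambda$.

Let $Y_t$ be the genome of a uniformly chosen agent at time $t$. For $s\le t$, let $Y_s$ be the genome of its ancestor at time $s$, found by following teachers backwards. The first inequality below is a conditional, continuous-time form of the bounds in Refs. [9, 10].

**Lemma 1.** *For $0\le s\le u\le t$,*

$$I(Y_t;\theta\,|\,\theta_{[0,s]})\le\Lambda(t-s), \tag{14}$$

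$$I(Y_u;\theta\,|\,Y_s)\le\Lambda(u-s)+\ln N, \tag{15}$$

$$I(Y_s;\theta\,|\,\theta_{[0,s]})\le\ln N. \tag{16}$$

*Proof.* Fix $\theta$ and a bounded $F\ge0$. Put $F_i=K_{u,t}F(Z_i(u))$ and $M_u=N^{-1}\sum_iF_i$. Mutations give $M$ no drift. When $i$ teaches $j$, $M$ changes by $(F_i-F_j)/N$. The symmetric part of the teaching rates cancels, so the drift is

$$N^{-1}\sum_is_iF_i\le L_uM_u.$$

Hence $e^{-\int_s^uL}M_u$ is a supermartingale, and

$$\mathbb E_\theta\Big[e^{-\int_s^tL}\,\frac1N\sum_iF(Z_i(t))\Big]\le\int F\,dq_\theta. \tag{17}$$

Here $q_\theta$ is the law obtained by choosing an agent uniformly at time $s$ and letting its genome mutate until $t$. It depends only on $\theta_{[0,s]}$.

Take $F=e^f$ and apply Jensen's inequality:

$$\mathbb E_\theta f(Y_t)-\ln\int e^f\,dq_\theta\le\mathbb E_\theta\int_s^tL.$$

So the relative entropy of the law of $Y_t$ given $\theta$, with respect to $q_\theta$, is at most $\mathbb E_\theta\int_s^tL$. Its average over $\theta$ bounds the conditional information in Eq. (14).

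For Eq. (15), let $f(z,z')$ be a bounded function of the genomes at times $s$ and $u$. Apply Eq. (17) on $[s,u]$ to

$$F=\frac{e^{f(z,z')}}{C(z)},\qquad C(z)=\int e^{f(z,z')}K_{s,u}(z,dz'),$$

where $z$ is read from the record in $z'$. The right side of Eq. (17) is then 1. The ancestor is one of the $N$ agents, so $F(Y_u)\le\sum_iF(Z_i(u))$. Jensen's inequality gives

$$\mathbb E_\theta f(Y_s,Y_u)-\ln\mathbb E_\theta C(Y_s)\le\mathbb E_\theta\ln F(Y_u)\le\ln N+\mathbb E_\theta\int_s^uL.$$

This bounds the conditional relative entropy of $Y_u$ given $(Y_s,\theta)$ with respect to $K_{s,u}(Y_s,\cdot)$. Averaging over $\theta$ proves Eq. (15).

Finally, given $\theta_{[0,s]}$, the swarm at time $s$ is independent of $\theta$. The genome $Y_s$ is determined by that swarm and an index taking $N$ values. This proves Eq. (16). ∎

*Proof of Theorem 2(a)* — The components $\theta^l$ are independent. The chain rule and Eq. (14) therefore give

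$$\sum_{l=1}^dI(P^l;\theta^l\,|\,\theta^l_{[0,s]})\le I(P;\theta\,|\,\theta_{[0,s]})\le rd\,(t-s).$$

Choose $l$ uniformly and independently, and set $(X,\vartheta)=(P^l,\theta^l)$. Conditional information is convex in the law of $X$ given $\vartheta$, so $X$ is admissible. Its mean square error is $\mathcal E(t)$. ∎

*Proof of Theorem 1(a)* — The pair $(X,\vartheta)$ just constructed satisfies $X=\int_0^tg(t-s)\,d\vartheta_s+\xi$. Here $\mathbb E\xi^2=\sigma^2$, and $\xi$ is orthogonal to all Wiener integrals on $[0,t]$.

Let $G=\int_{t-u}^tg(t-s)\,d\vartheta_s$. It is Gaussian with variance $A=2\kappa\int_0^ug^2$, and we may assume $A>0$. It is independent of $\vartheta_{[0,t-u]}$, while $G+\xi$ is a function of $X$ and $\vartheta_{[0,t-u]}$. Thus

$$ru\ge I(X;G\,|\,\vartheta_{[0,t-u]})\ge I(G+\xi;G)\ge\tfrac12\ln(1+A/\sigma^2).$$

The last step is the Gaussian rate–distortion bound, applied to the best linear estimate of $G$ from $G+\xi$, whose error is $A\sigma^2/(A+\sigma^2)$. This proves Eq. (6).

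With $a=\sqrt x$, Eq. (6) reads $\int_0^ug^2\le\int_0^u(ae^{rv})^2\,dv$. If $a=0$, then $g=0$ and Eq. (18) below is immediate. Otherwise put

$$g_*(u)=\min(1,ae^{ru}),\qquad w=1/g_*-1.$$

The function $y\mapsto(1-y)^2+wy^2$ is minimal at $y=g_*$, so

$$(1-g)^2-(1-g_*)^2\ge w\,(g_*^2-g^2).$$

For each $z>0$, the set $\{w>z\}$ is an initial interval on which $g_*=ae^{ru}$. The integral of $g_*^2-g^2$ over it is nonnegative by Eq. (6). Integrating over $z$ gives $\int_0^tw\,(g_*^2-g^2)\ge0$, and therefore

$$r\tau_L\ge2\int_0^{rt}(1-ae^v)_+^2\,dv. \tag{18}$$

If $a<1$ and $ae^{rt}\ge1$, the right side is $2\int_a^1(1-y)^2\,dy/y=\Psi(x)$. For $a\ge1$ it vanishes. This proves Eq. (7).

For $rt\ge\ln2$, Eqs. (5) and (18) give

$$r\mathcal E/\kappa\ge a^2+2\int_0^{\ln2}(1-ae^v)_+^2\,dv.$$

The right side is convex in $a$. Its derivative at $a=1/2$ is $1-4\int_1^2(1-y/2)\,dy=0$. Its minimum is therefore $\tfrac14+\Psi(\tfrac14)=2\ln2-1$. ∎

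## Supplemental Material

### I. The relay swarm

We use the law of large numbers for density-dependent Markov chains [17]. Suppose there are finitely many types, jump rates are $N$ times Lipschitz functions of the type frequencies, and the initial frequencies converge. Then the frequencies converge in probability, uniformly on bounded time intervals, to the solution of the rate equations. The same holds for rates that are bounded and piecewise continuous in time. We apply this for each fixed target path.

#### A. Proof of Theorem 2(b)

Choose $r'<r$ close to $r$, then a small step $h$. Put $t_k=kh$ and $\eta=(r-r')h/9$. We then choose a small tolerance $\zeta$, take $d$ large, and finally take $N$ large.

For each $k\le T/h$, pick $X_k$ admissible at time $t_k$ and rate $r'$, with error $e_k=\mathbb E(X_k-\vartheta_{t_k})^2$ close to $\mathcal D_{t_k}(r)$. To obtain it, take a nearly optimal variable at rate $r$ and replace it by $0$ with probability $1-r'/r$. By convexity this lowers the rate to $r'$. It raises the error by at most $(1-r'/r)\sup_{t\le T}\mathbb E\vartheta_t^2$.

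Let $\rho_k$ be the law of $X_k$. Let $\iota_{kj}$ be the logarithm of the density, with respect to $\rho_k$, of its conditional law given $\vartheta_{[0,t_j]}$. The mean of $\iota_{kj}$ is $I_{kj}=I(X_k;\vartheta_{[0,t_j]})$. Equation (9) gives

$$I_{k0}=0,\qquad I_{kk}-I_{kj}\le r'(k-j)h\quad(j\le k). \tag{S1}$$

*Genomes.* A genome consists of a label $k$ and a policy $p$, and it never mutates. Initial genomes are independent. Label $k$ has probability proportional to

$$\pi_k=\exp\big[d\,(I_{kk}+3\eta k-rt_{k+1})\big].$$

Given $k$, the policy has law $\rho_k^{\otimes d}$ conditioned on $\big||p|^2/d-\mathbb EX_k^2\big|\le\zeta$. For large $d$ this event has probability at least $1/2$.

*Tests.* All bits start on. At time $t_j$, for $1\le j\le k$, an agent with label $k$ tests whether

$$\Big|\frac1d\sum_l\iota_{kj}(p^l,\theta^l)-I_{kj}\Big|\le\eta. \tag{S2}$$

The last test also requires $|p-\theta_{t_k}|^2\le(e_k+\zeta)d$. The bit is switched off for good at the first failed test, and at time $t_{k+1}$ in any case. Genomes that pass all $k$ tests are the *winners* of cohort $k$. All genomes of cohort 0 are winners.

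Let $m_{kj}(\theta)$ be the probability that an initial genome with label $k$ passes its first $j$ tests. With probability tending to one over $\theta$,

$$m_{kj}\le2e^{-d(I_{kj}-\eta)},\qquad m_{kk}\ge\tfrac12e^{-d(I_{kk}+\eta)}. \tag{S3}$$

These are the usual random-coding estimates [16]. The first is Markov's inequality for $\exp\sum_l\iota_{kj}$, which has mean one under $\rho_k^{\otimes d}$.

For the second, draw each $p^l$ from the conditional law of $X_k$ given $\theta^l_{[0,t_k]}$. By the law of large numbers, $p$ satisfies the norm condition and all tests with joint probability tending to one. Outside a set of paths $\theta$ of vanishing probability, the conditional probability is then at least $1/2$. On this event the density with respect to $\rho_k^{\otimes d}$ is at most $e^{d(I_{kk}+\eta)}$, which gives the bound.

*Dynamics.* Fix $\theta$ satisfying Eq. (S3). Classify genomes by their label and by the number of consecutive tests they pass. Each class $c$ has a deterministic switch-off time $T_c$. As $N\to\infty$, the class frequencies obey

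$$\dot x_c=rd\,x_c\Big(1_{t<T_c}-\sum_{c'}x_{c'}1_{t<T_{c'}}\Big).$$

They are therefore proportional to the weights $x_c(0)\,e^{rd\min(t,T_c)}$, in which we use the unnormalized $\pi_k$.

Let $t\in[t_m,t_{m+1})$ with $m\ge1$. Equations (S1) and (S3) give three estimates.

- The winners of cohort $m-1$ have weight at least $\tfrac12e^{(3m-4)\eta d}$.
- The winners of each earlier cohort have weight at most $2e^{(3m-5)\eta d}$.
- Genomes with label $k$ that have passed exactly $j<k$ consecutive tests by time $t$ have $j\le m$, and have been on for a time at most $t_{j+1}$. Their weight is at most

$$2e^{d[I_{kk}-I_{kj}+(3k+1)\eta-r(k-j)h]}\le2e^{[3j+1-6(k-j)]\eta d}\le2e^{(3m-5)\eta d}.$$

The number of classes does not depend on $d$. Hence all but a fraction $O(e^{-\eta d})$ of the agents are winners of cohort $m-1$ or $m$. For $m=0$ all bits are on and $\pi_k/\pi_0\le e^{-6\eta kd}$, so almost all agents belong to cohort 0.

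Every policy satisfies $|p-\theta_t|^2/d\le C+2|\theta_t|^2/d$, with $C$ independent of $d$. By mean-square continuity, this bound is uniformly integrable over $d$ and $t\le T$. Exceptional agents and exceptional paths therefore contribute $o(1)$. Uniformly in $t$,

$$\sqrt{\mathcal E(t)}\le\max_{k\in\{(m-1)_+,\,m\}}\sqrt{e_k+\zeta}+2\sup_{\substack{s,s'\le T\\|s-s'|\le2h}}\|\vartheta_s-\vartheta_{s'}\|_2+o(1). \tag{S4}$$

This proves the theorem. ∎

#### B. Proof of Theorem 1(b)

Put $\sigma_0^2=\kappa x/r$ and $g_*(u)=\min(1,ae^{r'u})$, with $a^2=r'\sigma_0^2/\kappa$. In the construction above, take

$$X_k=\sum_{j=1}^kg_*(t_k-t_j)\,(\vartheta_{t_j}-\vartheta_{t_{j-1}})+\sigma_0\xi_0,$$

where $\xi_0$ is an independent standard Gaussian. Since $g_*$ is nondecreasing,

$$I_{kk}-I_{kj}=\frac12\ln\Big[1+\frac{2\kappa h}{\sigma_0^2}\sum_{i=0}^{k-j-1}g_*(ih)^2\Big]\le r'(k-j)h.$$

So Eq. (S1) holds. Replace test $j$ by the distance test

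$$\big|\,|p-\theta_{t_j}|^2/d-\mathbb E(X_k-\vartheta_{t_j})^2\big|\le\zeta.$$

With probability tending to one, all products $\theta_{t_i}\cdot\theta_{t_j}/d$ are within $\zeta$ of their means. The norm condition and the first $j$ tests then fix all normalized scalar products among $p,\theta_{t_1},\dots,\theta_{t_j}$, up to $O(\zeta)$. The function $\iota_{kj}$ is a constant plus a quadratic form in the corresponding scalar variables. For small $\zeta$, the distance tests therefore imply Eq. (S2). They also hold with probability tending to one under the joint law. Equations (S3) and (S4) follow as before, and give

$$\mathcal E(t)\le\sigma_0^2+2\kappa\int_0^t(1-g_*)^2+O(\sqrt h) \tag{S5}$$

when $\zeta\le h^2$ and $d,N$ are large.

It remains to identify the response $g$. The swarm reads the target only at grid times. So for $s\in(t_{j-1},t_j)$ and $j\le m$,

$$g(t-s)=\frac{\mathbb E\,[P\cdot(\theta_{t_j}-\theta_{t_{j-1}})]}{2\kappa hd}.$$

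For $j\le m-1$, the scalar products of the winners place this number between $g_*(t_{m-1}-t_j)$ and $g_*(t_m-t_j)$, up to $O(\zeta/h)+o(1)$. As $g_*$ is Lipschitz, $g=g_*+O(h)$ on these intervals.

The remaining delays are at most $2h$. By Eq. (6) they contribute $O(h)$ to $\tau_L$. Hence

$$\tau_L=2\int_0^t(1-g_*)^2+O(h)\le\frac{\Psi(xr'/r)}{r'}+O(h).$$

Subtracting $\kappa\tau_L$ from Eq. (S5) gives $\sigma^2\le\sigma_0^2+O(\sqrt h)$. Taking $r'$ close to $r$ and $h$ small completes the proof. ∎

### II. Swarms of limited size

#### A. An entropy power inequality

Write $H$ for differential entropy and $v(X|Y)=e^{2H(X|Y)/d}/(2\pi e)$. The standard bound for causal coding iterates the entropy power inequality [15]. An ancestor is slightly correlated with the future of the target, so we need a version that tolerates dependence. We derive it from Young's inequality, following Lieb's argument for independent variables [19].

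**Lemma 2.** *Let $W\sim\mathcal N(0,b\,\mathbb 1_d)$. Let $X\in\mathbb R^d$ be square integrable, with $H(X|Y)$ finite and $I(W;X,Y)\le nd$. For $0<\varepsilon<1$,*

$$v(X+W|Y)\ge e^{-2n/\varepsilon}\,\big[v(X|Y)+(1-\varepsilon)b\big].$$

*Proof.* Condition on a value of $Y$. Let $G$ be the density of $\mathcal N(0,b\,\mathbb 1_d)$, and let $J$ be the mean relative entropy, with respect to $G$, of the law of $W$ given $X$. The average of $J$ over $Y$ is $I(W;X,Y)$.

Let $F$ be the density of $X+W$ raised to the power $\varepsilon$. For $0<\beta<1$, set

$$1/q=\varepsilon,\qquad 1/p=\varepsilon\beta,\qquad 1/m=1-\varepsilon(1-\beta).$$

Then $\|F\|_q=1$. Two applications of the variational formula give

$$-\varepsilon H(X+W)\le J+\mathbb E\ln(F*G)(X)\le J+\ln\|F*G\|_p-\varepsilon\beta H(X). \tag{S6}$$

The sharp Young inequality [18] states that, for $1+1/p=1/q+1/m$,

$$\|F*G\|_p\le(C_qC_m/C_p)^d\,\|F\|_q\|G\|_m.$$

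Here $\ln C_{1/y}^2=-y\ln y+\psi(y)$, with $\psi(y)=(1-y)\ln(1-y)$. A Gaussian integral gives

$$\tfrac2d\ln\|G\|_m=-\varepsilon(1-\beta)\ln(2\pi b)+\psi(\varepsilon(1-\beta)).$$

With $S(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$, we obtain

$$\tfrac2d\ln\|F*G\|_p\le-\varepsilon S(\beta)-\varepsilon(1-\beta)\ln(2\pi b)+\psi(\varepsilon)-\psi(\varepsilon\beta).$$

On $[0,\varepsilon]$ we have $\psi'\le-\ln[e(1-\varepsilon)]$. So the last difference is at most $-\varepsilon(1-\beta)\ln[e(1-\varepsilon)]$. Insert this in Eq. (S6) and average over $Y$:

$$\ln v(X+W|Y)\ge\beta\ln v(X|Y)+(1-\beta)\ln[(1-\varepsilon)b]+S(\beta)-2n/\varepsilon.$$

Maximizing over $\beta$ proves the lemma. ∎

#### B. Proof of Theorem 3(a)

We may assume $\varepsilon:=n^{1/3}<1/6$. Divide $[0,t]$ into $K=\lceil rt/\varepsilon\rceil$ steps of length $h$, so that $\varepsilon/2\le rh\le\varepsilon$. Put $b=2\kappa h$ and $v_k=v(\theta_{t_k}|Y_{t_k})$, with $v_0=0$.

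By Eq. (16), the increment $W=\theta_{t_{k+1}}-\theta_{t_k}$ satisfies $I(W;\theta_{t_k},Y_{t_k})\le nd$. By Eq. (15),

$$H(\theta_{t_{k+1}}|Y_{t_{k+1}})\ge H(\theta_{t_{k+1}}|Y_{t_k})-(rh+n)d.$$

Lemma 2 now gives

$$v_{k+1}\ge e^{-y}\,[v_k+(1-\varepsilon)b],\qquad y=2\,(rh+n+n/\varepsilon).$$

For $k=0$ the same inequality follows from $H(W|Y_0)\ge H(W)-nd$. By induction the entropies are finite for $k\ge1$.

We have $2rh\le y\le2rh(1+4\varepsilon)$. Summing the recursion, and using $1/(e^y-1)\ge1/y-1/2$, we find

$$v_K\ge(1-\varepsilon)\,b\,\frac{1-e^{-2rt}}{e^y-1}\ge(1-\varepsilon)(1-5\varepsilon)(1-e^{-2rt})\,\frac\kappa r.$$

Finally, $\mathcal E(t)\ge v_K$, because Gaussians maximize entropy at given mean square. ∎

#### C. Proof of Theorem 3(b)

Fix $v>\kappa/r$ and $r'\in(\kappa/v,r)$. Choose $h$ small, with $r'h<n$, and put $b=2\kappa h$. All agents start with policy 0 and their bit on. At each time $t_k$, $k\ge1$, every policy receives an independent kick of law $\mathcal N(0,b\,\mathbb 1_d)$. The bit is then set on if $|P_i-\theta_{t_k}|^2\le vd$, and off otherwise.

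*Success of a kick.* There is $\eta>0$ such that, for large $d$, a kick $\xi$ satisfies

$$\mathbb P(|z+\xi|^2\le vd)\ge e^{-(r'h-\eta)d}\quad\text{whenever }|z|^2\le(v+b+\eta)d. \tag{S7}$$

To see this, tilt $\xi$ to a Gaussian with mean $-az$ and variance $vb/(v+b)$ per component. For $a=b/(v+b)$ and $|z|^2=(v+b)d$, the quantity $|z+\xi|^2/d$ concentrates at $v$. The relative entropy per component is then

$$\tfrac12\ln(1+b/v)\le\kappa h/v<r'h.$$

Increase $a$ slightly and take $\eta$ small. The event in Eq. (S7) then has tilted probability $\tilde{\mathbb P}\to1$, uniformly in $z$, while $\mathrm{KL}\le(r'h-2\eta)d$. The inequality $\ln\mathbb P\ge-(\mathrm{KL}+\ln2)/\tilde{\mathbb P}$ gives Eq. (S7).

*Induction over steps.* We show that the fraction of agents that are on just before $t_k$ tends to one in probability as $d\to\infty$. This holds for $k=1$.

Assume it for $k$. These agents lie within $\sqrt{vd}$ of $\theta_{t_{k-1}}$, and are independent of the next target increment. By Markov's inequality, with probability tending to one, at least $N/4$ of them satisfy the condition in Eq. (S7) with $z=P_i-\theta_{t_k}$. The kicks are independent. So, with probability tending to one, at least $m_0=Ne^{-r'hd}$ agents are on after the test. Note that $m_0$ grows exponentially with $d$.

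During the step, the number $m$ of agents that are on is a birth–death chain. Its rates are $\chi\nu m(N-m)/N$ upwards and $(1-\chi)\nu m(N-m)/N$ downwards. Here $\chi>1/2$ is fixed and $(2\chi-1)\nu=rd$. The probability that $m$ falls to $m_0/2$ is at most $[(1-\chi)/\chi]^{m_0/2}$. Above that level, and for large $d$, the function $f=(N-m)/(m+1)$ has drift

$$-\frac{N+1}N\Big(rd-\frac{2\chi\nu}{m+2}\Big)f\le-(rd-1)f.$$

The mean of $f$ at the end of the step, on the event that no such fall occurs, is thus at most $e^{r'hd-(rd-1)h}\to0$. This completes the induction.

*Error.* Just after each kick, all but a vanishing expected fraction of the agents lie within $(\sqrt v+3\sqrt b)\sqrt d$ of $\theta_{t_k}$. The others are off and have $s_i\le0$, so their expected fraction does not grow during the step.

Each policy is a sum of at most $T/h$ kicks, and $\ln N\le nd$. Gaussian tail bounds then show that $\max_i|P_i-\theta_t|^2/d$ is bounded in $L^2$, uniformly in $d$ and $t\le T$. The exceptional agents therefore contribute $o(1)$, and

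$$\sqrt{\mathcal E(t)}\le\sqrt v+4\sqrt b+o(1).$$

Take $v$ close to $\kappa/r$ and $h$ small. ∎

### III. Quadratic reward

In Secs. A and B we measure time in units of $t_0$ and squared policies in units of $\kappa t_0=\sqrt{2\kappa/\lambda_0}$. Then $\kappa=1$, $\alpha c=\omega$ and $\nu=1/\omega$. Let $\ell_i=|P_i-\theta_t|^2$, and let $\bar\ell$ be its average over agents. We write $\|\cdot\|$ for the $L^2$ norm in time.

As in reverse water-filling [14, 16], define

$$f(y)=\min_{0<z\le y}\Big[\tfrac12\ln\frac yz+z\Big]=\begin{cases}y,&y\le\frac12,\\ \frac12(1+\ln2y),&y\ge\frac12.\end{cases}$$

Direct integration gives

$$\int_0^\infty f(2/z^2)\,dz=4. \tag{S8}$$

#### A. Proof of Theorem 4(a)

Put $\phi(y)=\omega^{-1}\tanh(\omega y)$. This function is odd and 1-Lipschitz, so

$$s_i=\frac1N\sum_j\phi(\ell_j-\ell_i)\le\bar\ell-\phi(\ell_i).$$

Fix $\theta$. For a genome whose ancestors followed the policy path $p$, let $A_t=\int_0^t\phi(|p_s-\theta_s|^2)\,ds$. Consider

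$$M_t=\frac1N\sum_ie^{A_t(Z_i)}\,\big(K_{t,T}\,e^{-A_T}\big)(Z_i).$$

As in Lemma 1, the drift is the same sum with each term multiplied by $s_i+\phi(\ell_i)$. It is at most $\bar\ell M_t$. Since $M_T=1$, the supermartingale inequality and Jensen's inequality give

$$\mathbb E_\theta\int_0^T\bar\ell\,dt\ge-\ln\mathbb E_Q\,e^{-A_T}. \tag{S9}$$

Here $Q$ is the law of the policy path of a random initial agent under mutation alone. It does not depend on $\theta$.

In the linearized kinetic theory, ancestral paths at time $t$ have law proportional to $e^{-\int_0^t\ell}\,Q$. Differentiating the normalization gives

$$\int_0^T\bar\ell\,dt=-\ln\mathbb E_Q\,e^{-\|p-\theta\|^2}. \tag{S10}$$

Since $\phi(y)\le y$ for $y\ge0$, Eq. (S9) holds there too.

Given $\theta$, draw $p$ from the law proportional to $e^{-A_T}Q$. The right side of Eq. (S9) is the relative entropy of this law with respect to $Q$, plus the mean of $A_T$. Averaging over $\theta$ gives

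$$d\,T\,\bar{\mathcal E}\ge I(p;\theta)+\mathbb EA_T. \tag{S11}$$

Take $\lfloor T/B\rfloor$ consecutive blocks of length $B$ in $[0,T]$. On each block, subtract from $\theta$ its linear interpolation. This leaves Brownian bridges $b$, independent of each other and of the endpoints. Subtract the same interpolation from $p$, and project the result at each time onto the ball of radius $C$. Call this $\hat b$. Conditioning on the endpoints and using independence gives

$$I(p;\theta)\ge\sum_{\rm blocks}I(\hat b;b).$$

At each time,

$$|\hat b-b|^2\le\min(|p-\theta|^2,4C^2)+4|b|^2\,1_{|b|>C}.$$

Given $B$ and $\eta>0$, choose $C$ so that the last term has mean integral at most $\eta$ per block. Then choose $\omega_0$ so that $\phi(y)\ge(1-\eta)\min(y,4C^2)$ for $y\ge0$ and $\omega\le\omega_0$. Each block contributes to Eq. (S11) at least

$$(1-\eta)\big[I(\hat b;b)+\mathbb E\|\hat b-b\|^2-\eta\big].$$

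The sine coefficients of each component of $b$ are independent Gaussians with variances $y_j=2B^2/(\pi j)^2$. The Gaussian rate–distortion bound, applied to each coefficient, gives

$$I(\hat b;b)+\mathbb E\|\hat b-b\|^2\ge d\sum_jf(y_j).$$

By Eq. (S8), $B^{-1}\sum_jf(y_j)\to4/\pi$. Taking $B$ large, $\eta$ small and $T_0\gg B$ proves Eq. (11). ∎

#### B. Proof of Theorem 4(b)

The Karhunen–Loève coefficients of each component of $\theta$ on $[0,T]$ have variances $y_j=2T^2/[\pi(j-\tfrac12)]^2$. Let $Q$ be the Gaussian law of paths whose coefficients are independent, with variances $q_j=(y_j-\tfrac12)_+$. Only finitely many $q_j$ are nonzero. A Gaussian integral gives

$$\mathbb E\big[-\ln\mathbb E_Qe^{-\|p-\theta\|^2}\big]=d\sum_j\Big[\tfrac12\ln(1+2q_j)+\frac{y_j}{1+2q_j}\Big]=d\sum_jf(y_j).$$

By Eq. (S8), this equals $d\,T\,[4/\pi+o(1)]$ as $T\to\infty$.

Round the coefficients towards zero on a sufficiently large and fine finite grid. This changes the left side arbitrarily little, by dominated convergence, since the quantity in brackets lies between $0$ and $2\mathbb E_Q\|p\|^2+2\|\theta\|^2$. So we may take $Q$ to be supported on finitely many continuous paths.

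Each agent draws such a path at time zero, stores it in its genome, and lets its policy follow it. This is a blind mutation process. Fix $\theta$. As $N\to\infty$, the frequencies of the paths obey

$$\dot x_p=x_p\sum_{p'}x_{p'}\,\phi(\ell_{p'}-\ell_p).$$

As $\omega\to0$ they converge to the solution of the linearized equations, for which Eq. (S10) holds. Both limits commute with the average over $\theta$, because $\bar\ell\le2\max_p|p_t|^2+2|\theta_t|^2$. ∎

#### C. Active mutations

We restore units and treat one component. Let $\dot P=V$ and $\dot V=-\gamma V+\sqrt{2D_V}\,\xi(t)$, with $\xi$ a unit white noise. The linearized kinetic theory preserves Gaussian distributions, and its moment equations are those of a Kalman–Bucy filter (see also Ref. [7]). The covariances obey

$$\begin{aligned}\dot C_{PP}&=2C_{PV}-\lambda_0C_{PP}^2,\\ \dot C_{PV}&=C_{VV}-\gamma C_{PV}-\lambda_0C_{PP}C_{PV},\\ \dot C_{VV}&=2D_V-2\gamma C_{VV}-\lambda_0C_{PV}^2.\end{aligned}$$

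In the steady state, $k=\lambda_0C_{PP}=\lambda_0\sigma^2$ and $\lambda_0C_{PV}=k^2/2$. Any $k>0$ is obtained by tuning $D_V$. The means obey

$$\dot\mu_P=\mu_V-k(\mu_P-\theta),\qquad \dot\mu_V=-\gamma\mu_V-\tfrac12k^2(\mu_P-\theta).$$

Hence $1-g$ has Laplace transform $(s+\gamma)/(s^2+a_1s+a_0)$, with $a_1=k+\gamma$ and $a_0=k\gamma+k^2/2$. Parseval's identity gives $\tau_L=(a_0+\gamma^2)/(a_0a_1)$. Multiplying by $k$ gives Eq. (13).
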